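# A Short Proof, with Exact Hypotheses, of a Consistency Theorem for Mixtures of $g$-Priors in Analysis of Variance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2017) proposed a family of hyper-priors on $g$ and stated that its Bayes factors are consistent under both hypotheses, even when the number of parameters $k$ is proportional to the sample size $n$. We give a short proof based on one inequality, which is read off from a power series. The printed hypotheses of Wang's theorem admit counterexamples. Assuming $\limsup k/n<1$, we therefore prove conditions on an arbitrary sequence of proper hyper-priors that are necessary and sufficient for consistency under the null model and under all alternatives at a positive limiting distance from it. This gives Wang's conclusion for every prior for which it is true, including all the explicit priors that he proposes. His results for the Zellner-Siow and beta-prime priors are also recovered.

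**Keywords:** ANOVA models, Bayes factor, consistency, growing number of parameters, Zellner's $g$-prior.

## 1 Introduction

In an analysis-of-variance (ANOVA) experiment with many cells and few replicates, the number of effects is comparable to the number of observations. A test for the presence of effects should then be judged in a limit where both numbers grow. Let $\mathbf Y\sim N_n(\boldsymbol\mu,\sigma^2\mathbf I_n)$ with $\sigma^2$ unknown, and consider

$$M_1:\boldsymbol\mu=\mathbf 1_n\alpha\qquad\text{versus}\qquad M_\gamma:\boldsymbol\mu=\mathbf 1_n\alpha+\mathbf X_\gamma\boldsymbol\beta_\gamma ,$$

where $M_\gamma$ has $k$ more free parameters than $M_1$. The Bayes factor $\mathrm{BF}$ of $M_\gamma$ to $M_1$ is *consistent under* $M_1$ if it tends to $0$ in probability under $M_1$. It is *consistent under* $M_\gamma$ if it tends to $\infty$ in probability under $M_\gamma$. Throughout, $1\le k\le n-2$ and $\limsup k/n<1$. This covers the two regimes studied by Wang (2017):

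**Scenario 1:** $k=O(n^b)$ with $0\le b<1$.

**Scenario 2:** $n/k$ has a limit in $(1,\infty)$.

Liang et al. (2008) studied mixtures of Zellner's $g$-priors for fixed $k$. In Scenario 2, several default Bayes factors select $M_1$ when the true alternative is close to it. This was shown for intrinsic priors by Moreno et al. (2010), and for the beta-prime prior by Maruyama (2012) and Wang and Sun (2014). For the one-way layout with known variance, Berger et al. (2003) obtained consistency under all such alternatives by letting the mixing distribution reach down to zero. The support condition in Theorem 2 below goes back to their work.

Wang (2017) treated unknown variance by taking $g=rt^2$, where $r=n/k$ and $t$ has a probability density $f_r$. His main result, Theorem 6, asserts consistency under both models in both scenarios, provided that $\lim_{r\to\infty}f_r(t)$ exists.

That statement needs a correction. Its hypotheses allow the mass of $f_r$ to escape to $0$ or $\infty$, and they allow $f_r$ to vanish near $0$. Each of these can destroy consistency, as Section 4.3 shows. To lose no valid case, we prove a necessary and sufficient criterion (Theorem 1) and deduce Wang's theorem from it (Theorem 2).

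Proofs in this area commonly treat one prior at a time. They evaluate or approximate the integral over $g$ and then apply Stirling's formula; see, for example, Wang and Maruyama (2016) and Moreno et al. (2025). We instead bound the integrand by an inequality that holds for all $n$, $k$ and $g$. No integral is evaluated or expanded in the proofs of Theorems 1 and 2, and one argument covers bounded, slowly growing and proportional $k$. We have not seen the supplement that contains Wang's own proofs, and we quote his statements from the article.

Section 2 fixes the model and Section 3 lists the priors. The proof of the main theorem consists of Lemma 1 and Sections 4.1 and 4.2. Section 4.3 proves necessity, Section 4.4 proves Wang's Theorem 5, and Section 5 concludes.

## 2 Model reparameterization

As in Maruyama (2012) and Wang (2017), center the columns of $\mathbf X_\gamma$ and let the $k$ columns of $\mathbf U$ be an orthonormal basis of their span. After a shift of the intercept, $M_\gamma$ reads $\boldsymbol\mu=\mathbf 1_n\alpha+\mathbf U\boldsymbol\beta$, and $M_1$ is the case $\boldsymbol\beta=\mathbf 0$. The pseudo-distance between the models is

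$$\delta_n=\frac{\boldsymbol\beta'\boldsymbol\beta}{n\sigma^2}.$$

An *alternative* is a sequence of parameters with $\delta_n\to\delta\in(0,\infty)$. Under $M_1$ we put $\delta=0$.

Write $m=n-k-1$. Let $S$ and $W$ be the regression and residual sums of squares divided by $\sigma^2$. They are independent, with $S\sim\chi^2_k(n\delta_n)$ and $W\sim\chi^2_m$. Define

$$R^2=\frac{S}{S+W},\qquad q=1-R^2,\qquad D=(n-1)R^2-k .$$

The following facts are standard; compare Moreno et al. (2010).

**Lemma 1.** *Under $M_1$ and under every alternative,*

$$q=\frac{1-k/n}{1+\delta}+o_p(1),\qquad \frac Dn=\Bigl(1-\frac kn\Bigr)\frac{\delta}{1+\delta}+o_p(1).$$

*Under $M_1$, moreover, $D=O_p(\sqrt k)$.*

*Proof.* The variances of $S$ and $W$ are $O(n)$, so Chebyshev's inequality gives $S=k+n\delta+o_p(n)$ and $W=n-k+o_p(n)$. The displayed formulas follow. Also $D=(mS-kW)/(S+W)$. Under $M_1$ the numerator has mean $0$ and variance $2km(n-1)\le 2kn^2$, and the denominator is $n+o_p(n)$. $\square$

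We fix a constant $c>0$ with $2c<\liminf(1-k/n)$. By Lemma 1, $P(q\ge c)\to1$ whenever $0\le\delta\le1$.

## 3 Mixtures of $g$-priors

Take $p(\alpha,\sigma^2)\propto1/\sigma^2$ in both models, $\boldsymbol\beta\mid\sigma^2,g\sim N_k(\mathbf 0,g\sigma^2\mathbf I_k)$, and a probability distribution $\pi_n$ for $g$ on $(0,\infty)$. The Bayes factor to be studied is (Liang et al., 2008)

$$\mathrm{BF}=\int B(g)\,\pi_n(dg),\qquad B(g)=(1+g)^{m/2}(1+qg)^{-(n-1)/2}. \tag{1}$$

We use two functions of $g$, the shrinkage factor and a dimension penalty:

$$\vartheta=\frac g{1+g},\qquad K=k\log(1+g).$$

### 3.1 The Zellner-Siow prior

The prior of Zellner and Siow (1980) has density $(n/2\pi)^{1/2}g^{-3/2}e^{-n/(2g)}$, so $g$ is distributed as $n/\chi^2_1$. We write $\mathrm{BF}^{\rm ZS}$ for its Bayes factor.

### 3.2 The beta-prime prior

Fix $s>-1$ and put $\lambda=m/2-s-2$, which exceeds $-1$ for large $n$. The prior of Maruyama and George (2011) has density $\vartheta^{\lambda}(1+g)^{-s-2}/\mathrm{Beta}(s+1,\lambda+1)$. Thus $g$ is a ratio $\chi^2_{2\lambda+2}/\chi^2_{2s+2}$ of independent variables. We write $\mathrm{BF}^{\rm BP}$ for its Bayes factor.

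### 3.3 Wang's prior

Let $r=n/k$ and $g=rt^2$, where $t$ has probability density $f_r$ on $(0,\infty)$. Then (1) is the Bayes factor $\mathrm{BF}^{\rm HGr}$ in equation (25) of Wang (2017). His explicit proposals are Pearson type VI priors on $g$. For these, $f_r$ does not depend on $r$ and has the form

$$f(t)\propto t^{2a_2+1}(1+t^2)^{-a_1-a_2-2},\qquad a_1,a_2>-1. \tag{2}$$

## 4 Bayes factor consistency

### 4.1 A two-sided inequality

The size of $B(g)$ is governed by a comparison of the statistic $D$ with the penalty $K$.

**Lemma 2.** *For $g>0$ and $0\le R^2<1$,*

$$\vartheta\,(D-K)\ \le\ 2\log B(g)\ \le\ \vartheta\Bigl(\frac{|D|}{q}-\frac{qK}{2}\Bigr). \tag{3}$$

*Proof.* Since $1+qg=(1+g)(1-\vartheta R^2)$,

$$2\log B(g)=k\log(1-\vartheta)-(n-1)\log(1-\vartheta R^2)=\sum_{j\ge1}d_j\frac{\vartheta^j}{j},\qquad d_j=(n-1)R^{2j}-k .$$

Here $d_1=D$, and for $j\ge2$,

$$-k\le d_j=DR^{2j-2}-k(1-R^{2j-2})\le|D|R^{2j-2}-kq .$$

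Put $h=k\sum_{j\ge2}\vartheta^j/j$. Summing, and using $\sum_{j\ge1}R^{2j-2}\vartheta^j/j\le\vartheta/q$, we get

$$D\vartheta-h\le2\log B(g)\le|D|\vartheta/q-qh.$$

Termwise comparison with $\vartheta K=k\sum_{j\ge2}\vartheta^j/(j-1)$ gives $\vartheta K/2\le h\le\vartheta K$. $\square$

### 4.2 The consistency theorem

By Lemma 1, $D$ is $O_p(\sqrt k)$ under $M_1$ and of order $n$ under an alternative. So the prior should make $K$ much larger than $\sqrt k$, while keeping some mass where $K$ is a small multiple of $n$.

**Theorem 1.** *Let $\limsup k/n<1$, and let $\pi_n$ be any sequence of proper priors.*

*(a) $\mathrm{BF}$ is consistent under $M_1$ if and only if*

$$\pi_n\{K\le V\sqrt k\}\to0\quad\text{for every }V>0. \tag{A}$$

*(b) $\mathrm{BF}$ is consistent under every alternative if and only if*

$$I_n(\varepsilon):=\int_{\{K\le\varepsilon n\}}e^{\varepsilon n\vartheta}\,\pi_n(dg)\to\infty\quad\text{for every }\varepsilon>0. \tag{B}$$

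*Proof of sufficiency.* (a) Put $u=\log(1+g)$ and $v=K/\sqrt k=\sqrt k\,u$. From $u/(1+u)\le\vartheta\le u$ and $u\le v$ we obtain

$$\frac v{1+v}\le\sqrt k\,\vartheta\le v. \tag{4}$$

For $L\ge1$, let $E_L$ be the event $\{q\ge c,\ |D|\le c^2L\sqrt k/2\}$. On $E_L$, inequality (3) gives

$$\log B(g)\le \frac c4\,\sqrt k\,\vartheta\,(L-v).$$

By (4), the right side is at most $cL^2/4$ for every $g$, and at most $-c(V-L)/8$ when $v>V\ge L$. Hence, on $E_L$,

$$\mathrm{BF}\le e^{cL^2/4}\,\pi_n\{v\le V\}+e^{-c(V-L)/8}.$$

Given $\eta>0$, choose $V$ so that the last term is less than $\eta$. Condition (A) then gives $\limsup_nP(\mathrm{BF}>\eta)\le\limsup_n\{1-P(E_L)\}$. By Lemma 1, this bound tends to $0$ as $L\to\infty$.

(b) Under a given alternative, Lemma 1 provides an $\varepsilon>0$ with $P(D\ge3\varepsilon n)\to1$. On this event, (3) gives $B(g)\ge e^{\varepsilon n\vartheta}$ wherever $K\le\varepsilon n$. So $\mathrm{BF}\ge I_n(\varepsilon)\to\infty$. $\square$

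Necessity is proved in Section 4.3. Only sufficiency is needed for Wang's Theorem 6, which we now state with corrected hypotheses.

**Theorem 2.** *Suppose that, as $n\to\infty$, $f_{n/k}$ converges almost everywhere to a probability density $f$. (This is automatic if $f_r$ does not depend on $r$, or if $n/k$ is constant.)*

*(a) Under Scenario 1, and more generally if $k=o(n)$, $\mathrm{BF}^{\rm HGr}$ is consistent under $M_1$ and under every alternative.*

*(b) Under Scenario 2, $\mathrm{BF}^{\rm HGr}$ is consistent under $M_1$. It is consistent under every alternative if $\int_0^xf(t)\,dt>0$ for all $x>0$.*

*In particular, every prior (2) is consistent under both models in both scenarios.*

*Proof.* By Scheffé's lemma, the prior law of $t$ converges in total variation to the law with density $f$. Bernoulli's inequality gives

$$K/\sqrt k=\sqrt k\log(1+rt^2)\ge\log(1+\sqrt k\,rt^2)\ge\log(1+\sqrt n\,t^2).$$

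So $K\le V\sqrt k$ forces $t^2\le e^V/\sqrt n$, and (A) follows.

For (B), fix $\varepsilon>0$ and choose $0<t_0<t_1<\infty$ with $\int_{t_0}^{t_1}f>0$. In case (b), choose them with $t_1^2\le\varepsilon$. For large $n$,

$$K/n=r^{-1}\log(1+rt^2)\le\varepsilon\qquad(t_0\le t\le t_1).$$

This holds in case (a) because $r\to\infty$, and in case (b) because $\log(1+x)\le x$. Since $r>1$, we also have $\vartheta\ge t_0^2/(1+t_0^2)$ on this interval. Therefore

$$I_n(\varepsilon)\ge\exp\Bigl(\frac{\varepsilon n\,t_0^2}{1+t_0^2}\Bigr)\int_{t_0}^{t_1}f_r(t)\,dt\to\infty.\qquad\square$$

### 4.3 Necessity of the conditions

*Proof of necessity in Theorem 1.* (a) Choose $L$ so that, under $M_1$, $P(|D|\le L\sqrt k)\ge1/2$ for all large $n$. On this event, (3) and (4) give $2\log B(g)\ge-V(L+V)$ wherever $v\le V$. Hence

$$\mathrm{BF}\ge e^{-V(L+V)/2}\,\pi_n\{v\le V\}$$

with probability at least $1/2$, and consistency implies (A).

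(b) Given $\varepsilon>0$, take an alternative with $\delta=\min(1,c^2\varepsilon/2)$. By Lemma 1, the event $\{q\ge c,\ |D|\le\delta n\}$ has probability tending to $1$. On it, (3) gives $\log B(g)\le(c/4)\,\vartheta\,(\varepsilon n-K)$. Splitting the integral at $K=\varepsilon n$ yields $\mathrm{BF}\le I_n(\varepsilon)+1$. So consistency implies (B). $\square$

In each example below, $f_r$ integrates to $1$ and has a pointwise limit as $r\to\infty$. These are the two hypotheses printed in Wang's Theorem 6.

**Example 1** (no mass near zero). Let every $f_r$ be uniform on $[1,2]$, and take $n=2k$ and $\delta=1/4$. Then $2\le g\le8$ and $q\to2/5$ in probability. Uniformly for such $g$,

$$B(g)^{4/n}\to\frac{1+g}{(1+2g/5)^2}\le\frac{25}{27}.$$

Thus $\mathrm{BF}^{\rm HGr}\to0$ although $M_\gamma$ is true.

More generally, if $r$ is constant and $f_r$ gives no mass to $(0,x)$, then $I_n(\varepsilon)=0$ for $\varepsilon<r^{-1}\log(1+rx^2)$. For constant $n/k$, the support condition in Theorem 2(b) is therefore necessary.

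**Example 2** (escaping mass). Take $k=1$, which falls under Scenario 1. If $f_r$ is uniform on $(0,r^{-1/2})$, then $K\le\log2$, so (A) fails. If $f_r$ is uniform on $[e^r,e^r+1]$, then $K\ge2n$, so (B) fails. In both cases $f_r\to0$ pointwise.

### 4.4 The Zellner-Siow and beta-prime priors

For completeness we prove Wang's Theorem 5. The threshold $\xi(r)$ below is due to Maruyama (2012). In this subsection, $r$ denotes the limit of $n/k$ in Scenario 2.

**Theorem 3.** *(a) Under Scenario 1, $\mathrm{BF}^{\rm ZS}$ and $\mathrm{BF}^{\rm BP}$ are consistent under $M_1$ and under every alternative.*

*(b) Under Scenario 2, both are consistent under $M_1$. Let $\xi(r)=r^{1/(r-1)}-1$. Under an alternative with $\delta<\xi(r)$, both tend to $0$ in probability. $\mathrm{BF}^{\rm BP}$ is consistent if $\delta>\xi(r)$, and $\mathrm{BF}^{\rm ZS}$ is consistent if*

$$\frac{(1+\delta)^r}{re(1-1/r)^{r-1}}-(1+\delta)>\frac1r-\frac1{r^2}. \tag{5}$$

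Condition (5) is Wang's condition $\delta>Q(r,1/r-1/r^2)$.

*Proof.* The chi-square representations in Section 3 show that $\pi_n\{\sqrt n\le g\le n^2\}\to1$ for both priors. This gives (A) in both scenarios. In Scenario 1 it also gives (B), because $\vartheta\ge1/2$ and $K\le k\log(1+n^2)=o(n)$ on this interval.

It remains to treat an alternative in Scenario 2, where $q\to q_0=(1-1/r)/(1+\delta)$. We use Laplace's principle that $L^p$ norms tend to the supremum norm. Write

$$\mathrm{BF}=C_n\int H_n^{k/2}\,d\nu,\qquad H_n=(1-\vartheta)(1-\vartheta R^2)^{-(n-1)/k}\,w_n,$$

where $\nu$ is a fixed probability distribution and the factors are as follows.

| Prior | $w_n$ | $w=\lim w_n$ | $d\nu/dg\ \propto$ | Order of $C_n$ |
|---|---|---|---|---|
| ZS | $e^{-(n-1)/(kg)}$ | $e^{-r/g}$ | $g^{-3/2}e^{-1/(2g)}$ | $n^{1/2}$ |
| BP | $\vartheta^{2\lambda/k}$ | $\vartheta^{r-1}$ | $(1+g)^{-s-2}$ | $n^{s+1}$ |

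The function $H_n$ is jointly continuous in $\vartheta\in[0,1]$, in $R^2<1$, and in the positive parameters $(n-1)/k$ and $2\lambda/k$. Hence $\sup_g|H_n-H|\to0$ in probability, where

$$H(g)=(1+g)^{r-1}(1+q_0g)^{-r}\,w(g).$$

Since $\nu$ has full support and $C_n^{2/k}\to1$, it follows that $\mathrm{BF}^{2/k}\to\sup H$ in probability. We compare this limit with $1$.

For the beta-prime prior, $H(g)=g^{r-1}(1+q_0g)^{-r}$. Its maximum, attained at $g=r(1+\delta)$, is $(1+\delta)^{r-1}/r$. This gives the threshold $\xi(r)$. Since $e^{-r/g}\le\vartheta^r\le\vartheta^{r-1}$, the Zellner-Siow limit is no larger, so $\mathrm{BF}^{\rm ZS}\to0$ for $\delta<\xi(r)$.

Finally, dividing (5) by $1+\delta$ and rearranging gives $q_0^{1-r}>e(r+q_0)$. For the Zellner-Siow prior, then,

$$H(r/q_0)=\frac{q_0^{1-r}(r+q_0)^{r-1}e^{-q_0}}{(r+1)^r}>e^{1-q_0}\Bigl(1+\frac{1-q_0}{r+q_0}\Bigr)^{-r}>1.\qquad\square$$

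## 5 Concluding remarks

When $\limsup k/n<1$, inequality (3) reduces Bayes factor consistency to conditions on the prior distribution of the penalty $k\log(1+g)$. The sampling model enters only through the laws of $S$ and $W$. All the results therefore hold as well for normal linear regression tested against the intercept-only model.

Condition (A) is easy to check for other priors. For fixed $k$, it fails for every prior that does not depend on $n$, and it holds for the hyper-$g/n$ prior. This agrees with Liang et al. (2008). It disagrees with Theorem 1(i) of Moreno et al. (2025), whose proof takes $R^2$ to be of order $n^{-2}$ under $M_1$, whereas its order is $n^{-1}$.

We have not treated the boundary case $k/n\to1$, or alternatives with $\delta_n\to0$.
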